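# Emergence Times and Learnability Limits of Transformers Trained on Markovian Dynamical Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained to predict Markov chains in context improve in sudden steps separated by long plateaus. We determine this loss curve for a reduced two-layer, multi-head softmax transformer whose layers are trained together by gradient flow from a random initialization. The prior over transition kernels is arbitrary, provided the order is bounded and the transition probabilities are bounded away from zero. For an attention window of length $d$, we (1) prove that on the time scale $d^2$ the loss converges almost surely to a step function, whose jumps are determined by an explicit differential equation; (2) characterize all possible outcomes of training on this scale, which gives a necessary and sufficient condition for reaching the Bayes risk; and (3) prove that a plateau from which progress requires $\ell$ new lags at once lasts at least $d^{2\ell-o(1)}$. In particular, training need not find the causal structure. On a second-order binary chain, with probability one, the heads specialize only to lags that are not parents.

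## 1 Introduction

In-context learning (ICL) often appears abruptly during training, together with the circuits called induction heads [2]. Markov chains with a fresh random kernel in each prompt are a standard model of this effect. On such data the loss rests near that of a low-order estimator, falls quickly, and rests again [3, 6]. In related tasks, the time of the fall is random and grows with the context length [10].

Ding et al. [1] approach Markovian ICL through optimization. They study the optimum of one linear attention layer, and leave softmax attention, depth and higher-order dependence as open directions. With these ingredients, a good predictor is easy to represent [17]. The question is then what training finds. Given a prior over chains, which predictor does gradient flow reach, and when?

**Our contributions.** We answer this for a two-layer softmax model with any fixed number of heads, in the limit of a long attention window $d$. There is no training schedule and no planted initialization.

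▶ We derive the limit of the whole training curve. The heads take part in an explicit race, and lock one at a time onto distinct lags at random times $(\tau_i+o(1))d^2$. Between these times, the model outputs the conditional law of the next symbol given the lags acquired so far (Theorem 3.2).

▶ We characterize the outcomes. The possible sequences of lags are exactly those in which each lag adds information to its predecessors. The Bayes risk is attainable on the scale $d^2$ if and only if such a sequence reaches it (Theorem 4.1).

▶ We prove a lower bound beyond this scale. If the acquired lags can be improved only by adding $\ell$ more at once, training stalls until time $d^{2\ell-o(1)}$ (Theorem 4.3). For a noisy XOR chain, this traps the model on a non-causal predictor (Corollary 4.4).

**Related work.** The closest results fall into two groups.

(1) **Training on Markov data.** Nichani et al. [4] prove that layer-wise training recovers a causal graph in which each token has at most one parent. Chen et al. [5] treat higher orders, using three training stages and an initialization that assigns a lag to each head. Our first layer is theirs. Edelman et al. [3] observe the successive plateaus and analyze the initial gradient steps for bigrams. Varre et al. [6] show that lower-order estimators are nearly stationary. This identifies candidate plateaus, but not which are visited or how long they last. D'Angelo et al. [16] show that soft matching interpolates between orders, and we use an identity of this kind. Musat et al. [8] obtain a quadratic emergence time for a three-parameter reduction of a minimal induction task. Plateaus and head specialization in one-layer models are studied in [7, 9, 18].

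(2) **Stepwise feature learning.** Limits that jump between saddles are known for diagonal linear networks [12]. The picture of dormant units racing to become active is developed by Kunin et al. [11]. Those limits come from a vanishing initialization, whereas ours comes from the length of the window. We take the notions of staircase and leap from Abbe, Boix-Adserà and Misiakiewicz [13, 14], who study a fixed target function of independent inputs.

## 2 Preliminaries

### 2.1 In-Context Learning

A prompt contains $n$ labeled examples $(X^{(i)},Y^{(i)})$ and a query $X$, whose label $Y$ is to be predicted. All of them come from one kernel $\mathsf P$, which is drawn afresh for each prompt from a prior $\Pi$.

### 2.2 Markov Chains

Symbols are the standard basis vectors of $\mathbb R^q$. Our only assumption on $\Pi$ is that every kernel has order at most $m$ and transition probabilities at least $\kappa>0$. Chains are stationary. We write $Y$ for the current symbol and $X_k$ for the symbol at *lag* $k$, that is, $k$ steps earlier. For a finite set $S$ of lags, let
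$$p_S=\mathbb E[Y\mid X_S,\mathsf P].$$
A lag $k$ is *informative given $S$* if $I(Y;X_k\mid X_S,\mathsf P)>0$.

### 2.3 Data Formalism

An example consists of a label and the $d$ symbols before it. Our results hold for both of the following formats.

1. The examples and the query are independent given $\mathsf P$, as in [1].
2. The prompt is one trajectory of length $n+d$, as in [5]. The examples are its $n$ windows of length $d+1$, and the query is its last $d$ symbols.

### 2.4 Model and Training Objective

The first layer has $H$ heads with relative position scores $w^h\in\mathbb R^d$:
$$a^h=\operatorname{softmax}(w^h),\qquad u^h(X)=\sum_{k=1}^d a^h_kX_k .$$
The second layer compares the query with the examples and averages their labels:
$$s(X,X')=-\frac12\sum_{h=1}^H\beta_h|u^h(X)-u^h(X')|^2,\qquad
\mathtt{TF}=\frac{\sum_i e^{s(X,X^{(i)})}Y^{(i)}}{\sum_i e^{s(X,X^{(i)})}} .$$
This is the distance form of attention [15]. It equals dot-product attention with queries $(u^h,1)_h$ and keys $(\beta_hu^h,-\beta_h|u^h|^2/2)_h$.

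The objective is $f=\mathbb E\,\mathrm{loss}(\mathtt{TF},Y)$. We allow two losses, each with a weight matrix $W(p)$.

- The square loss $\frac12|p-Y|^2$, with $W(p)=I$.
- The cross-entropy $-\psi(\langle p,Y\rangle)$, with $W(p)=\operatorname{diag}(p)^{-1}$. Here $\psi$ is smooth and concave on $[0,1]$ and equals $\log$ on $[\kappa,1]$.

Put $f_S=\mathbb E\,\mathrm{loss}(p_S,Y)$. Then $k$ is informative given $S$ exactly when $f_{S\cup\{k\}}<f_S$. The *Bayes risk* $f_*=f_{\{1,\dots,m\}}$ is a lower bound for every predictor, even one that knows $\mathsf P$.

The parameters start independently, with $w^h_k\sim N(0,\sigma^2)$ and $\beta_h\sim|N(0,\sigma^2)|$ for any fixed $\sigma>0$. We use the same initial values for every $d$. All parameters follow the gradient flow of $f$, and $f(t)$ denotes the loss at time $t$. Throughout, $\Pi,H,\sigma$ are fixed, $d\to\infty$, and $n\ge d^6$.

## 3 The Exact Limit of the Training Curve

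**Gain matrix.** For a set $S$ of lags, define
$$c_k^S=W(p_S)^{1/2}\operatorname{Cov}(Y,X_k\mid X_S,\mathsf P),\qquad
G^S_{kl}=\mathbb E\operatorname{tr}\big((c^S_k)^\top c^S_l\big).$$
Thus $G^S$ is a Gram matrix, and $G^S_{kk}>0$ exactly when $k$ is informative given $S$.

**The race.** Each head has a state $(y,\beta)$, where $y=(y_k)_{k\ge1}$. It starts from $y_k=e^{\sigma^2/2-w_k(0)}$ and $\beta=\beta(0)$. The attention that the head pays to lag $k$ will be about $1/(dy_k)$. Initially $S=\emptyset$ and all heads are *free*. Each free head follows
$$\frac{dy_k}{d\tau}=-2\beta\sum_l\frac{G^S_{kl}}{y_l},\qquad
\frac{d\beta}{d\tau}=\sum_{k,l}\frac{G^S_{kl}}{y_ky_l}.\tag{1}$$
When a coordinate $y_k$ of some head reaches zero, that head *locks* onto $k$, and $k$ joins $S$. The other heads continue from their current states. The race ends when no head is free or no lag is informative.

**Proposition 3.1** (***The race is well defined***). *Almost surely, as long as some head is free and some lag is informative, a coordinate reaches zero in finite time. Only one coordinate of one head does so at that time. The laws of the locking times have no atoms.*

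The race therefore produces times $0<\tau_1<\dots<\tau_R$, distinct heads $h_1,\dots,h_R$ and distinct lags $k_1,\dots,k_R$, with $0\le R\le H$. Set $\tau_0=0$, $\tau_{R+1}=\infty$ and $S_i=\{k_1,\dots,k_i\}$.

**Theorem 3.2** (***Limit of gradient flow***). *Almost surely, for every $0\le i\le R$ and every $\tau\in(\tau_i,\tau_{i+1})$, the following hold at time $t=\tau d^2$ as $d\to\infty$.*

1. *The output satisfies $\mathbb E|\mathtt{TF}-p_{S_i}|^2\to0$, and $f(t)\to f_{S_i}$.*
2. *For each $j\le i$, the attention of head $h_j$ on lag $k_j$ tends to $1$.*
3. *The largest attention weight of every other head tends to $0$.*

*Moreover, $f_{S_0}>f_{S_1}>\dots>f_{S_R}$.*

Each intermediate plateau thus lasts $\Theta(d^2)$, and each fall takes $o(d^2)$. The times of the falls remain random in the limit. For illustration, if $G^S_{kk}=\gamma$ is the only nonzero entry, then (1) shows that a head in state $(y,\beta_0)$ locks after time
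$$\frac{y_k^2}{\gamma}\int_{\beta_0}^\infty e^{-2(\beta^2-\beta_0^2)}\,d\beta .$$

*Proof (sketch).* A diffuse head sees each lag with weight of order $1/d$, in both the query and the key. Its gradient is therefore of order $d^{-2}$, and the leading term is (1). After a change of clock, (1) is gradient ascent on the logarithmic barrier of a convex set. This flow expands distances, which rules out ties.

When one weight escapes, the output moves along the segment from $p_S$ to $p_{S\cup\{k\}}$, on which the loss is monotone. An approximate conservation law then forces the head to put all but $O(\log^{-2}d)$ of its attention on $k$. This removes it from later races. A Dirichlet form inequality keeps the locked heads jointly stable. ∎

Appendices B and C contain the complete proofs.

## 4 What Gradient Flow Can and Cannot Learn

A *staircase* is a sequence of at most $H$ lags, each informative given the set of its predecessors. It is *complete* if it cannot be extended. We identify a staircase with its set of lags when the order does not matter.

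**Theorem 4.1** (***Characterization of the outcomes***).

1. *The sequence $(k_1,\dots,k_R)$ is almost surely a complete staircase, and every complete staircase occurs with positive probability. Hence*
$$\lim_{\tau\to\infty}\lim_{d\to\infty}f(\tau d^2)=f_*$$
*holds with positive probability if and only if some staircase $S$ has $f_S=f_*$. It holds almost surely if and only if every complete staircase does.*
2. *Suppose $G^S_{kk}\ge\gamma>0$ for every staircase $S$ that omits $k$. Then $\Pr(k\notin S_R)\le e^{-cH}$, where $c>0$ depends only on $\gamma,k,\sigma,q,m,\kappa$.*

The usual Dirichlet priors, once smoothed, are on the positive side.

**Corollary 4.2** (***Dirichlet priors***). *Let the kernel depend on a fixed set $\mathrm{pa}\subseteq\{1,\dots,m\}$ of parent lags. Let its rows be independent copies of $\kappa\mathbf 1+(1-q\kappa)\,\mathrm{Dir}(\alpha_0\mathbf 1)$, with $\kappa<1/q$ and any $\alpha_0>0$. Then $f_{S_R}=f_*$ with probability at least $1-|\mathrm{pa}|e^{-cH}$.*

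When no single lag helps, the next plateau is polynomially longer.

**Theorem 4.3** (***Length of a plateau before a leap***). *Let $\ell\ge2$, $\varepsilon>0$ and $n\ge d^{4\ell+2}$. Consider the event that $f_{S_R\cup S'}=f_{S_R}$ for every set $S'$ of fewer than $\ell$ lags. Almost surely on this event, for every $\tau>\tau_R$, conclusions 1–3 of Theorem 3.2 hold with $i=R$ uniformly over*
$$\tau d^2\le t\le d^{2\ell-\varepsilon}.$$

With one parent, Nichani et al. [4] show that training recovers the causal graph. In our model, recovery can fail with two parents, however many heads there are.

**Corollary 4.4** (***Training can miss every parent***). *Code binary symbols as $\pm1$. Let $\mathbb E[Y\mid X,\mathsf P]=\gamma X_1X_2$, with $\gamma$ uniform on $[-0.9,0.9]$.*

*For every $H$ and $\sigma$, almost surely $R\ge1$ and every $k_i$ is a multiple of $3$. If $n\ge d^{10}$, then with probability at least $1-e^{-cH}$ the square loss equals $(1-\mathbb E\gamma^4)/4+o(1)$ from a time $O(d^2)$ until time $d^{4-\varepsilon}$, for every $\varepsilon>0$. The Bayes risk is $(1-\mathbb E\gamma^2)/4$.*

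Two heads placed on lags $1$ and $2$ would approach the Bayes risk here. For $H\ge2$, the failure is therefore one of optimization. The proofs for this section are in Appendix D.

## 5 Conclusion

On the scale $d^2$, joint training of the two layers performs a randomized forward selection of lags. Equation (1) determines which lag is acquired and when. Conditional mutual information determines which predictors can be reached, and these need not respect the causal structure.

**Limitation.** The model is reduced: first-layer scores depend only on position, values are fixed, and the second layer uses a weighted distance. We analyze population gradient flow with polynomially long prompts, and we give no rate of convergence in $d$. For $\ell\ge2$, Theorem 4.3 is only a lower bound. We do not prove that the model escapes at time $d^{2\ell}$.

# Appendix

The proofs are arranged as follows.

1. Appendix A collects mixing estimates.
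2. Appendix B analyzes the race.
3. Appendix C shows that gradient flow follows the race.
4. Appendix D proves the results of Section 4.

## A Mixing Estimates

Let $\mu=\mathbb E[X_k\mid\mathsf P]$.

**Lemma A.1** (***Resampling***). *There are constants $C$ and $0<\rho<1$, depending only on $q,m,\kappa$, such that the following hold for every kernel and every finite $S$.*

*(a) Given $X_S$, one can couple $(X,Y)$ with a copy $\tilde X$ of $X$ that is independent of $Y$, so that $\Pr(\tilde X_k\ne X_k)\le C\rho^k$.*

*(b) Given $X_S$, the joint law of $(Y,X_1,\dots,X_j)$ and $(X_k)_{k>j+g}$ is within $C\rho^g$ of the product law in total variation.*

*(c) For fixed weights $v_k$, we have $\Pr(|\sum_kv_k(X_k-\mu)|>x)\le C\exp(-x^2/(C\sum_kv_k^2))$.*

*Proof.* A symbol enters at most $m+1$ transition factors. So each of its values has conditional probability at least $\kappa^{m+1}$ given any other symbols. Also, $m$ consecutive symbols make the two sides of the chain independent, and this remains true given $X_S$.

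Reveal two copies with the same $X_S$ in order of increasing lag. Run them independently until they agree on a block of $m$ lags, and identically afterwards. Each block succeeds with probability at least $\kappa^{m(m+1)}$. Conditioning only one copy on $Y$ gives (a). Conditioning only one on $(Y,X_1,\dots,X_j)$ gives (b). With $S=\emptyset$, the coupling bounds the $j$th Doob martingale increment in (c) by $C\sum_{k\ge j}\rho^{k-j}|v_k|$, and Azuma's inequality applies. ∎

By (a), every bounded $F$ satisfies
$$\mathbb E[(Y-p_S)F(X)\mid X_S,\mathsf P]=\mathbb E[(Y-p_S)(F(X)-F(\tilde X))\mid X_S,\mathsf P].\tag{2}$$
In particular $|c^S_k|\le C\rho^k$ in the $L^2$ norm, and $|G^S_{kl}|\le C\rho^{k+l}$, uniformly in $S$.

## B Proof That the Race Is Well Defined (Proposition 3.1)

Let $\nu$ be the initial law of one head. For $\nu$-almost every state, $|\log y_k|\le C+\frac1{100}\log k$ for all $k$, with $C$ depending on the state. Fix $S$ with $G^S\ne0$, and regard the $c_k=c_k^S$ as vectors in $L^2$. With the clock $ds=2\beta\,d\tau$, equation (1) becomes
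$$y_k(s)=y_k(0)-\langle c_k,A(s)\rangle,\qquad A'=v:=\sum_k\frac{c_k}{y_k(s)},\qquad(\beta^2)'=|v|^2,$$
with $A(0)=0$. The vector field is smooth in $A$ on the open set where all $y_k>0$.

**Step 1: Exit in finite time.** If $c_k\ne0$, then given the other coordinates, at most one value of $y_k(0)$ makes $v(0)=0$. So $v(0)\neq0$ almost surely. We have
$$(|v|^2)'=2\sum_k\langle c_k,v\rangle^2/y_k^2\ge0 .$$
Let $L$ be the length of the path of $A$ so far. Since $|y_k(s)-y_k(0)|\le C\rho^kL$, the terms of $v$ beyond $\bar k(L)=C(1+\log(1+L))$ have total norm at most $|v(0)|/2$. Hence $\sum_{k\le\bar k}\langle c_k,v\rangle/y_k\ge|v|^2/2$. By Cauchy–Schwarz, $(|v|^2)'\ge|v|^4/(2\bar k)$, that is, $d|v|/dL\ge|v|^2/(4\bar k)$. It follows that
$$\int_0^L\frac{dx}{4\bar k(x)}\le\frac1{|v(0)|}.$$
So the total length is finite. As $|v|\ge|v(0)|$, the lifetime $s^*$ is finite. The state $y$ has a limit $y^*$, whose zero set $J$ is finite and nonempty. Since $\beta$ increases, the lifetime on the clock $\tau$ is also finite.

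For fixed $y(0)$, the lifetime on the clock $\tau$ strictly decreases in $\beta(0)$. Its law therefore has no atoms.

**Step 2: Only one coordinate vanishes.** Fix a finite $J$ with $|J|\ge2$ and an integer $M$. Let $\mathcal N$ be the set of $y(0)$ with zero set $J$ for which, at all times,
$$s^*\le M,\qquad|A(s)|\le Ms,\qquad y_k(s)\ge1/(Mk)\quad(k\notin J).$$
Countably many such sets cover all ties, so it suffices to show that $\mathcal N$ is null.

Reverse time by setting $B(s)=A(s^*)-A(s^*-s)$. Then $B'=\sum_kc_k/(y_k^*+\langle c_k,B\rangle)$ and $B(0)=0$. Take two orbits $y,\tilde y$ from $\mathcal N$, and let $[\cdot]$ denote the difference of a quantity between them. Then
$$\tfrac12\big(|[B]|^2\big)'=-\sum_k\frac{\langle c_k,[B]\rangle\big([y_k^*]+\langle c_k,[B]\rangle\big)}{y_k\tilde y_k}\le C\,|[B]|\sum_{k\notin J}k^2\rho^k|[y^*_k]| .$$
The singular terms, with $k\in J$, are nonpositive because $[y_k^*]=0$. Integrating, and using $|A(s)|\le Ms$ to compare the two lifetimes, gives
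$$|[A(s^*)]|\le C\Big(|[s^*]|+\sum_{k\notin J}k^2\rho^k|[y_k^*]|\Big).$$
Suppose the two initial states agree beyond a cutoff $\bar k\ge\max J$. For $k>\bar k$ we then have $|[y_k^*]|\le C\rho^k|[A(s^*)]|$. If $\bar k$ is large, these terms can be absorbed on the left.

Thus, with the tail fixed, $(y_k(0))_{k\le\bar k}$ is a Lipschitz function of $s^*$ and $(y_k^*)_{k\le\bar k,\,k\notin J}$. These are at most $\bar k-1$ numbers. Each slice of $\mathcal N$ is therefore Lebesgue null, and Fubini's theorem shows that $\mathcal N$ is null.

**Step 3: Absolute continuity is preserved.** Let $\Psi$ be the flow of (1) for a fixed time, defined on the states that survive that long. Let $\Psi_j$ be the same map with $c_k$ replaced by $0$ for $k>j$. Then $\Psi_j\to\Psi$ pointwise. The truncated field has divergence $2\beta\sum_{k\le j}G_{kk}/y_k^2\ge0$, so $\Psi_j$ has Jacobian at least one.

For a fixed initial state, $\Psi_j$ moves $y_k$ by $O(\rho^k)$, uniformly for large $j$. The log-density of $y_k$ has derivative $O(k)$ over this range. Hence the ratio of the density of $\nu$ before the move to its density after the move stays bounded as $j\to\infty$.

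Let $\Omega_M$ be the set of surviving states where, for all $j\ge M$, the map $\Psi_j$ is defined and this ratio is at most $M$. For $U$ open in the product topology, a change of variables gives $\nu(\Omega_M\cap\Psi_j^{-1}U)\le M\nu(U)$. Fatou's lemma gives the same bound for $\Psi$. By outer regularity, the preimage of a null set under $\Psi$ is null.

**Step 4: Induction over stages.** Condition on the first $i$ heads to lock and on their initial values. These determine the first $i$ times and lags. Each other head is conditioned only on surviving this fixed schedule. Their states at $\tau_i$ are thus independent, and absolutely continuous with respect to $\nu$ by Step 3. If $G^{S_i}\neq0$, Steps 1 and 2 apply to each of them. Their exit times are independent and have no atoms, so they are distinct. ∎

## C Proof of the Limit Theorem (Theorem 3.2)

Fix an initialization for which Proposition 3.1 holds. By the strong law, we may also assume that $d^{-1}\sum_{k\le d}1/y_k(0)\to1$ for every head. Constants may now depend on the initialization and on the horizon $\tau$. The notation $\tilde O$ hides powers of $\log d$. *Negligible* means smaller than every power of $1/d$. Set
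$$\eta=d^{-0.45},\qquad\delta=d^{-1/4}.$$

### C.1 Exact Equations

Let $\pi_i$ be the second-layer attention weights. For a function $\varphi(X,X')$, define the linear functional
$$\Lambda(\varphi)=-\mathbb E\Big\langle\nabla\mathrm{loss}(\mathtt{TF},Y),\sum_i\pi_i(Y^{(i)}-\mathtt{TF})\varphi(X,X^{(i)})\Big\rangle .$$
Every parameter $\vartheta$ obeys $\dot\vartheta=\Lambda(\partial_\vartheta s)$.

Write $\Delta_k=X_k-X'_k$ and $y_k=e^{\sigma^2/2-w_k}$. A head may have one *marked* lag $k_h$. Omitting the index $h$, let $a$ be the attention on that lag, with $a=0$ for an unmarked head, and let $b=1-a$. With sums over the unmarked lags, put
$$N=\sum_k\frac1{y_k},\qquad\bar a_k=\frac1{Ny_k},\qquad\bar u=\sum_k\bar a_kX_k,\qquad\xi=\sum_k\bar a_k\Delta_k .$$
For a marked head, also put
$$\Delta=\Delta_{k_h},\quad I_h=\mathbf 1\{\Delta\ne0\},\quad\omega=\log(a/b),\quad\theta=\beta a^2,\quad r_h=e^{-\theta}.$$
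Then $D:=u(X)-u(X')=a\Delta+b\xi$. We have $\partial_\beta s=-|D|^2/2$ and $\partial_{w_k}s=-\beta a_k\langle D,\Delta_k-D\rangle$. For unmarked $k$, this gives
$$\dot\beta=-a^2\Lambda(I_h)-ab\,\Lambda(\langle\Delta,\xi\rangle)-\tfrac12b^2\Lambda(|\xi|^2),\tag{3}$$
$$\dot w_k=-\beta b\,\bar a_kJ_k,\qquad\dot y_k=\beta bJ_k/N,\qquad J_k:=\Lambda(\langle D,\Delta_k\rangle)+2\dot\beta .\tag{4}$$
For the marked lag, use $a(\Delta-D)=b(D-\xi)$ and $\dot\omega=\dot w_{k_h}-\sum_k\bar a_k\dot w_k$. With $T:=\Lambda(\langle D,\xi\rangle)+\sum_k\bar a_k^2J_k$, we obtain
$$\dot\omega=\beta b(2\dot\beta+T),\qquad
\frac d{dt}(\omega+e^\omega-\beta^2)=\beta T,\qquad
\dot\theta=a^2\dot\beta+2(ab\beta)^2(2\dot\beta+T).\tag{5}$$

Let $\mathbb E'$ average over an independent example $(X',Y')$ from the same kernel. For a weight $K(X,X')\in[0,1]$, define
$$Z=\mathbb E'K,\quad\hat p=\frac{\mathbb E'[KY']}Z,\quad
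V_\varphi=W(\hat p)\frac{\mathbb E'[K(Y'-\hat p)\varphi]}Z,\quad
\Lambda_K(\varphi)=\mathbb E\langle Y-\hat p,V_\varphi\rangle .$$
Every entry of $\hat p$ is at least $\kappa$. Unless stated otherwise, $K=e^s$.

**Lemma C.1** (***Long prompts***). *Suppose all $\beta_h\ge0$, $\varphi$ is bounded, and $Z\ge c$ outside an event of negligible probability. Up to negligible terms, $\Lambda(\varphi)=\Lambda_K(\varphi)+O(\sqrt{d/n})$ and $\mathbb E|\mathtt{TF}-\hat p|^2=O(d/n)$.*

*Proof.* Both $\mathtt{TF}$ and the integrand of $\Lambda$ are bounded functions of the empirical means of $K$, $KY'$, $K\varphi$ and $KY'\varphi$. They are Lipschitz where the first mean exceeds $c/2$. Each mean is within $O(\sqrt{d/n})$ of its $\mathbb E'$-value in $L^2$. This is clear for independent examples. For one trajectory, Lemma A.1(b) bounds the cross term of windows $i<j$ by $C\rho^{(j-i-d)_+}$. Finally, on vectors with zero sum, $-\nabla\mathrm{loss}(\hat p,Y)$ acts as $W(\hat p)(Y-\hat p)$. ∎

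### C.2 The Gradient on a Plateau

The parameters are *on a plateau* with lag set $S$ if the following hold.

- The locked heads have distinct marked lags forming $S$, and the free heads are unmarked.
- All $\beta_h$ lie in $[0,\log^2d]$, and $r:=\max_{h\text{ locked}}r_h=O(\eta)$. We set $r=0$ if $S=\emptyset$.
- All $\bar a^h_k$ are $O(d^{-0.99})$, except possibly one weight of one free head, which is at most $\eta$.

Put $G=G^S$ and
$$\alpha_h=\sum_k\rho^k\bar a^h_k,\qquad\alpha=\frac1d+\max_h\alpha_h,\qquad\lambda=\alpha+r=O(\eta).$$
Let $\mu_S$ be the law of $X_S$ given $\mathsf P$. Write $x'\sim_hx$ if $x'$ and $x$ differ exactly at lag $k_h$. For locked heads, define
$$g_h(x)=\sum_{x'\sim_hx}\frac{\mu_S(x')}{\mu_S(x)}\big(p_S(x')-p_S(x)\big),\qquad
Q_{hh'}=\mathbb E\langle g_h,W(p_S)g_{h'}\rangle,\qquad\mathbf r=(r_h)_h .$$

**Lemma C.2** (***Gradient estimates***). *On a plateau, every head satisfies*
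$$\Lambda(\langle\xi,\Delta_k\rangle)=-2(G\bar a)_k+O(\delta\lambda),\qquad
\Lambda(|\xi|^2)=-2\bar a^\top G\bar a+O(\delta\lambda^2).\tag{6}$$
*Every locked head $h$ also satisfies*
$$\Lambda(\langle\Delta,\Delta_k\rangle)=O(r\rho^k+\delta\lambda),\qquad
\Lambda(\langle\Delta,\xi\rangle)=O(r\alpha_h+\delta\lambda^2),\tag{7}$$
$$-\Lambda(I_h)=r_h(Q\mathbf r)_h+O\Big(r\sum_{h'\text{ locked}}\beta_{h'}b_{h'}\alpha_{h'}+\delta\lambda^2\Big).\tag{8}$$

*Proof.* By Lemma A.1(c), every $\bar u^h$ lies in a ball of radius $O(\eta)$ around $\mu$, except with negligible probability. We work on this ball for $X$, $X'$ and their resampled copies. There $|\xi^h|=O(\eta)$, and
$$K=\prod_{h\text{ locked}}r_h^{I_h}\cdot\exp\Big(-\sum_{h\text{ locked}}\beta ab\langle\Delta,\xi\rangle-\frac12\sum_h\beta b^2|\xi|^2\Big).\tag{9}$$
Let $K_S=\mathbf 1\{X_S=X_S'\}$ and $e_K=r+\eta^2$. Note that $\eta e_K\le d^{-0.35}\lambda$. By (9),
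$$K=K_S+\tilde O(e_K),\qquad|\nabla K|=\tilde O(\eta),\qquad Z\ge c,\qquad\hat p=p_S+\tilde O(e_K),$$
where gradients are taken in the variables $\bar u^h$. Lemma C.1 lets us replace $\Lambda$ by $\Lambda_K$, since $d^{-5/2}\le\delta\lambda^2$. Write
$$\Lambda_K(\varphi)=\mathbb E\langle Y-p_S,V_\varphi\rangle-\mathbb E\langle\hat p-p_S,V_\varphi\rangle .\tag{10}$$
We bound the first term by (2). Resampling fixes $X_S$ and moves $\bar u^h$ by $O(\alpha_h)$ in expectation.

*Proof of (6).* Under $K_S$, the two examples are independent given their common value of $X_S$. In $\langle\Delta_l,\Delta_k\rangle$, the terms involving only one example contribute zero. So $\Lambda_{K_S}(\langle\Delta_l,\Delta_k\rangle)=-2G_{kl}$, which gives both main terms.

For $\varphi=\langle\xi,\Delta_k\rangle=O(\eta)$, replacing $K$ by $K_S$ costs $\tilde O(\eta e_K)$.

For $\varphi=|\xi|^2$, let $V^S_\varphi$ denote $V_\varphi$ computed with $K_S$. Since $\varphi=O(\eta^2)$ and $\nabla\varphi=O(\eta)$,
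$$V_\varphi-V_\varphi^S=\tilde O(\eta^2e_K),\qquad\nabla(V_\varphi-V_\varphi^S)=\tilde O(\eta e_K).$$
Applying (2) to $(X',Y')$ gives $V_\varphi^S=O(\eta\alpha)$. Hence (10) yields
$$\Lambda_K(\varphi)-\Lambda_{K_S}(\varphi)=\tilde O(\alpha\eta e_K+\eta^2e_K^2)=O(\delta\lambda^2).$$

*Proof of (7).* Both functions vanish unless $I_h=1$, in which case $K\le2r$.

For $\varphi=\langle\Delta,\Delta_k\rangle$, we have $V_\varphi=O(r)$ and $\nabla V_\varphi=\tilde O(r)$. Resampling changes $X_k$ with probability $O(\rho^k)$. So (10) is $O(r\rho^k)+\tilde O(r\alpha+re_K)$.

For $\varphi=\langle\Delta,\xi\rangle$, we have $V_\varphi=O(r\eta)$. Its gradient is $O(r)$ in $\bar u^h$ and $\tilde O(r\eta)$ in the other heads. So (10) is $O(r\alpha_h)+\tilde O(r\eta(\alpha+e_K))$.

*Proof of (8).* The gradient of $V_{I_h}$ in $\bar u^{h'}$ is $O(r\sup|\nabla_{h'}\log K|)$. This is $O(r\beta_{h'}b_{h'})$ for a locked head and $\tilde O(r\eta)$ for a free head. That bounds the first term of (10).

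For the second, split $\hat p-p_S=\mathbb E'[K(Y'-p_S(X))]/Z$ according to $X'_S$. The part with $X'_S=X_S$ is $\tilde O(\eta\alpha)$, by (2) applied to $(X',Y')$. Evaluating the other parts with (9) gives
$$\hat p-p_S=\sum_{h'}r_{h'}g_{h'}+\tilde O(\eta\lambda),\qquad V_{I_h}=r_hW(p_S)g_h+\tilde O(\eta r).$$
Their expected inner product is $r_h(Q\mathbf r)_h+\tilde O(\eta\lambda^2)$. ∎

### C.3 Locked Heads Stay Locked

Call a locked head *relevant* if $p_S$ depends on $X_{k_h}$ with positive probability over $\mathsf P$. Otherwise $g_h=0$, and its row of $Q$ vanishes. Let $r_*$ be the largest $r_h$ among relevant heads. Symmetrizing in $x,x'$ gives
$$\sum_x\mu_S(x)^2\langle p_S(x),g_h(x)\rangle=-\frac12\sum_{x\sim_hx'}\mu_S(x)\mu_S(x')|p_S(x)-p_S(x')|^2 .$$
Multiply by $r_h\ge0$, sum over $h$, and average over $\mathsf P$. Cauchy–Schwarz and $W\succeq I$ then give
$$\mathcal E:=\mathbf r^\top Q\mathbf r\asymp r_*^2 .\tag{11}$$

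A locked head is *settled* if it satisfies the following.

- (S1) $y_k\ge ck^{-1/100}$ for $k\ne k_h$, and $N\ge cd$.
- (S2) $\beta=O(\log d)$ and $\omega+e^\omega-\beta^2=o(\log^2d)$.
- (S3) $r_h\le\eta$, and $r_h=O(1/d)$ if $h$ is not relevant.

**Lemma C.3** (***Stability***). *Let the locked heads be settled at time $t_0$, and let $t_1=O(d^2)$. Suppose that on $[t_0,t_1]$ the free heads meet the plateau conditions and have $\int\alpha_h^2\,dt\le\log^2d$. Then throughout this interval the locked heads satisfy (S1), (S2) and $b_h=O(\log^{-2}d)$, and*
$$r(t)\le C(\eta^{-2}+t-t_0)^{-1/2}.$$

*Proof.* We argue up to the first failure of one of four provisional bounds: the bound on $r$ with a large constant, (S1) with $c/2$, $\beta\le\log^2d$, and $|\omega+e^\omega-\beta^2|\le(\log^2d)/100$. We improve all four.

Since $\beta\ge\theta\ge0.4\log d$, the last bound gives $e^\omega\ge\beta^2/3$. So $b=O(\log^{-2}d)$ and $\beta b=O(1/\log d)$. Locked heads have $\alpha_h=O(1/d)$. Also $\int r=O(d)$, $\int\lambda=\tilde O(d)$ and $\int\lambda^2=\tilde O(1)$.

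For a locked head, Lemma C.2 and (3)–(4) give $J_k=O(\rho^k(r+1/d)+\delta\lambda)$. By (4), $y_k$ changes by $O(\rho^k/\log d)+\tilde O(\delta)$. This is a relative change of $o(1)$, uniformly in $k\le d$, so (S1) persists.

Put $\zeta=(r+1/d)/(d\log d)+d^{-1/5}\lambda^2$. The same estimates, with $\sum_k\bar a_k^2=O(d^{-0.99})$, give
$$\dot\beta=a^2r_h(Q\mathbf r)_h+O(\zeta),\qquad T=O(\zeta\log d),\qquad\int\zeta\,dt=o(1).\tag{12}$$
Since $r_h(Q\mathbf r)_h=O(r_*^2)$ and $\int r_*^2=O(\log d)$, we get $\beta=O(\log d)$. The middle equation of (5) then preserves (S2). The last equation of (5) gives
$$\dot\theta=(1+o(1))\,r_h(Q\mathbf r)_h+O(\zeta).$$
For a head that is not relevant, $\theta$ therefore changes by $o(1)$, and $r_h$ stays $O(1/d)$. For the others, (11) and Cauchy–Schwarz give
$$\frac d{dt}\log\mathcal E=-\frac2{\mathcal E}\sum_hr_h(Q\mathbf r)_h\dot\theta_h\le-\frac{\mathcal E}H+O(\zeta).$$
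Integrating yields $1/\mathcal E(t)\ge\frac12\big(1/\mathcal E(t_0)+(t-t_0)/H\big)$. This proves the bound on $r$, with a constant that does not depend on the provisional one. ∎

### C.4 From One Plateau to the Next

Measure the distance between states of a head in the norm $|\beta|+\max_{k\le d}k^{1/100}|y_k|$. We prove the following claim by induction on $i\le R$.

> At some time $t_i=(\tau_i+o(1))d^2$, the heads $h_1,\dots,h_i$ are settled on $k_1,\dots,k_i$. Every other head is within $o(1)$ of its race state at $\tau_i$.

The claim holds for $i=0$ with $t_0=0$. Assume it for $i$, and put $S=S_i$.

**Step 1: The plateau.** Fix $\tau\in(\tau_i,\tau_{i+1})$. Up to time $\tau$, the free race coordinates satisfy $y_k\ge ck^{-1/100}$ and $y_k-y_k(0)=O(\rho^k)$. Hence their averages $d^{-1}\sum_{k\le d}1/y_k$ tend to one.

Suppose the free heads are within a small distance $x$ of their race states. Then $N/d=1+o(1)+O(x)$ and $\alpha_h=O(1/d)$, so Lemma C.3 applies. Equations (3), (4) and (6) become, in the time $\tau=t/d^2$,
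$$\frac{dy_k}{d\tau}=-2\beta\frac{d^2}{N^2}\sum_{l\le d}\frac{G_{kl}}{y_l}+O(\delta d\lambda),\qquad
\frac{d\beta}{d\tau}=\frac{d^2}{N^2}\sum_{k,l\le d}\frac{G_{kl}}{y_ky_l}+O(\delta d^2\lambda^2).$$
The errors integrate to $\tilde O(\delta)$, which is $o(1)$ in our norm. The field (1) is Lipschitz in this norm near the race trajectory, because $G$ decays exponentially. By Grönwall's inequality, the distance stays $o(1)$.

Lemmas C.1 and C.3, together with $\hat p=p_S+\tilde O(e_K)$, now give conclusions 1–3 of the theorem for this $i$. If $i=R$, we are done. Otherwise let $j=h_{i+1}$ and $k_*=k_{i+1}$. The coordinate $y^j_{k_*}$ moved during this stage, so $G_{k_*k_*}>0$ and $f_{S_{i+1}}<f_{S_i}$.

**Step 2: One weight escapes.** Write $y_*=y^j_{k_*}$. By Proposition 3.1, there is $c>0$ such that the following hold for the free heads of the race on $[\tau_i,\tau_{i+1})$:

- every coordinate other than $y_*$ satisfies $y_k\ge2ck^{-1/100}$;
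- every $\beta_h\ge2c$, and $\beta_h\le1/(2c)$ for $h\ne j$.

For small $\varepsilon>0$, apply Step 1 up to the first time $\tau$ at which the race has $y_*=\varepsilon$. Then follow the true flow until $a^j_{k_*}=\eta$.

Provisionally assume the bounds above with $c$ in place of $2c$. Assume also that $y_*\le2\varepsilon$, $\beta_j\le\log^2d$ and $t\le(\tau_{i+1}+1)d^2$, and that free heads have $N\in[d/2,2d]$ and $\int\alpha_h^2\le\log^2d$. The parameters are then on a plateau. Lemma C.3 gives $r=O(1/d)$, so $\lambda\asymp1/(dy_*)$. By (4) and (6), for small $\varepsilon$,
$$\dot y_*=-\frac{2\beta_j}N\Big(\frac{G_{k_*k_*}}{Ny_*}+O(1/d)+O(\delta\lambda)\Big)\le-\frac{c'\beta_j}{d^2y_*}.$$
So $y_*$ decreases, and this phase lasts $O(\varepsilon^2d^2)$. Since $y_*\ge1/(\eta N)$, we also get
$$\int\beta_j\lambda\,dt=O(\varepsilon d),\qquad\int\beta_j\lambda^2\,dt=O(\log d).$$
Here the constants do not depend on $\varepsilon$. By (3), (4) and (6):

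- every other free coordinate $y_k$ changes by $O(\varepsilon(\rho^k+\delta))$;
- every other free $\beta_h$ changes by $O(\varepsilon^2)+o(1)$;
- $\beta_j$ increases, and $\beta_j^2=O(\log d)$.

The coordinate $y_*$ contributes at most a fraction $\eta$ of $N$. So the provisional bounds all persist, and $a^j_{k_*}$ reaches $\eta$.

**Step 3: The fall.** Mark the lag $k_*$ in head $j$, and follow the flow until $r_j=\eta$. Provisionally assume that:

- at most $d^{0.91}$ time has passed, and all $\beta_h\in[0,\log^2d]$;
- head $j$ has $a\ge\eta/2$, and the old locked heads have $r_h\le d^{-0.99}$;
- the unmarked coordinates of every head satisfy (S1), with a smaller constant.

By Lemma A.1(c), all $|\xi^h|$ are $O(d^{-0.49})$, except with negligible probability. Hence $Z\ge c$ and
$$K=K^\circ+\tilde O(r_jd^{-0.49}+d^{-0.98})=K^\circ+o(r_j^2),\qquad K^\circ:=K_S\,r_j^{I_j}.$$
Let $p_+=p_{S\cup\{k_*\}}$. Let $\pi\ge\kappa^{m+1}$ be the conditional probability of the query's symbol $X_{k_*}$ given $X_S$ and $\mathsf P$. The prediction under $K^\circ$ is
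$$p_++\frac{r_j}{r_j+(1-r_j)\pi}\,(p_S-p_+).$$
Differentiating in $\log r_j$ shows that
$$-\Lambda_{K^\circ}(I_j)=r_j^2\;\mathbb E\,\frac{\pi\,\langle p_S-p_+,W(p_S-p_+)\rangle}{(r_j+(1-r_j)\pi)^3}\asymp r_j^2,$$
where the matrix $W$ is evaluated at that prediction. The lower bound holds because $k_*$ is informative. Thus $-\Lambda(I_j)\asymp r_j^2$.

For head $j$, considering $\theta\le1$ and $\theta>1$ separately shows that $ar_j\ge c\eta/\log d$. Direct bounds give $\Lambda(\langle\Delta,\xi\rangle)=O(r_jd^{-0.49})$, $\Lambda(|\xi|^2)=O(d^{-0.98})$ and $J_k=O(ar_j)$. Therefore
$$\dot\beta_j\asymp(ar_j)^2,\qquad T=o(\dot\beta_j).$$
By (5), both $\beta_j$ and $\omega$ increase, and $\omega+e^\omega-\beta_j^2=o(\beta_j^2)+O(\log d)$. Once $\beta_j\ge0.4\log d$, this forces $a=1-o(1)$. Since $\theta\le0.45\log d$, we get $\beta_j\le\log d$ throughout. The lower bound on $\dot\beta_j$ now shows that the phase lasts $\tilde O(d^{0.9})$. At its end, head $j$ satisfies (S2).

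For every other head, $\dot\beta$ is $O(d^{-0.98})$. For the old locked heads, $T$ and $\dot\theta$ are $\tilde O(d^{-0.98})$. Every unmarked coordinate has $\dot y_k=\tilde O(1/d)$. Over this phase, the resulting changes are all $\tilde O(d^{-0.08})=o(d^{-1/100})$. This closes the provisional bounds and preserves (S1), (S2) and the old estimates $r_h=O(1/d)$. Head $j$ is relevant because $p_+\ne p_S$. So all $i+1$ locked heads are settled.

Let $t_{i+1}$ be the end of this phase. It is defined by the thresholds $a^j_{k_*}=\eta$ and $r_j=\eta$, so it does not depend on $\varepsilon$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the claim for $i+1$. ∎

## D Proofs for Learnability and Its Limits

### D.1 Characterization of the Outcomes (Theorem 4.1)

A coordinate with $G^S_{kk}=0$ does not move. So the race produces a complete staircase.

Say that a head has an *$\varepsilon$-lead on $k$* if initially $y_k\in[\varepsilon,2\varepsilon]$, $\beta\in[1,2]$, and $y_l\ge1/l$ for all $l\ne k$. This has positive probability, since $\sum_l\Pr(y_l<1/l)<\infty$. Equation (1) and $|G_{kl}^S|\le C\rho^{k+l}$ give two facts for small $\varepsilon$.

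(i) Suppose that initially $\beta\le2$ and $y_l\ge\varepsilon/l$ for all $l$. Up to time $\varepsilon^3$, each $y_l$ changes by $O(\rho^l\varepsilon^2)$ and $\beta$ by $O(\varepsilon)$, however $S$ changes.

(ii) Suppose a head has $y_k\le3\varepsilon$, $\beta\ge1$, and $y_l\ge1/(2l)$ for $l\ne k$. While $G^S_{kk}\ge\gamma$,
$$\frac{dy_k}{d\tau}\le-\frac{\gamma\beta}{y_k},\qquad\Big|\frac{dy_l}{d\tau}\Big|\le\frac{C\rho^l\beta}{y_k}.$$
So each $y_l$ changes by $O(\rho^l\varepsilon/\gamma)$ in total, and the head locks onto $k$ within time $O(\varepsilon^2/\gamma)$.

Given a complete staircase $(k_1,\dots,k_R)$, choose a small $\varepsilon_{R+1}$ and set $\varepsilon_i=\varepsilon_{i+1}^2$. With positive probability, head $i$ has an $\varepsilon_i$-lead on $k_i$ for each $i\le R$, and the other heads have $\beta\le2$ and all $y_l\ge1/l$. By induction, using (i) and (ii), head $i$ locks onto $k_i$ by time $O(\varepsilon_i^2)\le\varepsilon_{i+1}^3$, before any later head locks. Together with Theorem 3.2, this proves part 1.

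For part 2, fix $\varepsilon$ small in terms of $\gamma$. With probability at least $1-e^{-cH}$, some head has an $\varepsilon$-lead on $k$. If $k$ were never selected, (ii) would apply to this head at all times. It would then lock onto $k$, a contradiction. ∎

### D.2 Dirichlet Priors (Corollary 4.2)

Fix $k\in\mathrm{pa}$. The prior gives positive mass to kernels within $\varepsilon$ of the kernel $x\mapsto\kappa\mathbf 1+(1-q\kappa)x_k$. For these kernels and every $S\not\ni k$,
$$\operatorname{Cov}(Y,X_k\mid X_S,\mathsf P)=(1-q\kappa)\operatorname{Cov}(X_k,X_k\mid X_S,\mathsf P)+O(\varepsilon).$$
Every value of $X_k$ has conditional probability at least $\kappa^{m+1}$. For small $\varepsilon$, this bounds $G^S_{kk}$ below uniformly in $S$. Apply Theorem 4.1(2) to each parent. ∎

### D.3 The Plateau Before a Leap (Theorem 4.3)

Put $S=S_R$. The hypothesis says that, given $(X_S,\mathsf P)$, the label is independent of any $\ell-1$ further symbols.

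At time $\tau d^2$, Appendix C gives the following: all heads satisfy (S1); the locked heads satisfy (S2) and $r=O(1/d)$; and the free heads have $\beta\asymp1$. Provisionally assume these bounds with slack, as in Lemma C.3, and also $r_*\le Ct^{-1/2}$. In particular $\bar a_k^h=O(k^{1/100}/d)$.

**A higher-order form of (2).** Let $F(X_S,\bar u)$ be polynomially bounded in $d$. Suppose that $F$ and its derivatives up to order $3\ell$ are at most $M$ on the ball used in Lemma C.2. We claim that, up to a negligible term,
$$\mathbb E[(Y-p_S)F\mid X_S,\mathsf P]=\tilde O(Md^{-\ell}).\tag{13}$$
Expand $F$ about the mean of $\bar u$ to degree $3\ell-1$. The remainder is $O(M\eta^{3\ell})=O(Md^{-\ell})$. Each monomial is a weighted sum, over tuples of fewer than $3\ell$ lags, of products of centered symbols.

Put $g=\lceil\log^2d\rceil$. Each tuple misses some block of $g$ consecutive lags among the first $3\ell g$. By Lemma A.1(b), its expectation against $Y-p_S$ factorizes across that block, up to a negligible error. The factor containing $Y-p_S$ vanishes unless at least $\ell$ entries of the tuple are at most $3\ell g$. Such tuples have total weight $\tilde O(d^{-\ell})$. This proves (13).

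The proof is unchanged if $\bar u$ is enlarged by one coordinate of the form $\bar a^h_kX_k$. We enlarge $\xi$ correspondingly.

**The gradient.** Put $\chi=r_*+d^{-\ell}$. For a polynomial $\varphi(X_S,X'_S,\xi)$ of bounded degree and coefficients, split
$$\mathbb E'[K\varphi\,(Y'-p_S(X))]=\mathbb E'[K\varphi\,(Y'-p_S(X'))]+\mathbb E'[K\varphi\,(p_S(X')-p_S(X))].$$
By (13), the first term and its derivatives of any fixed order are $\tilde O(d^{-\ell})$. The second term requires a mismatch at a relevant lag, so it and its derivatives are $\tilde O(r_*)$. Hence $\hat p-p_S$, $V_\varphi$ and their derivatives are $\tilde O(\chi)$. Applying (13) to the query bounds the first term of (10) by $\tilde O(d^{-\ell}\chi)$.

The same split and (9) give the following, each up to an error $\tilde O(\eta\chi+d^{-\ell})$:
$$\hat p-p_S=\sum_hr_hg_h,\qquad V_{I_h}=r_hW(p_S)g_h,\qquad V_\varphi=0\ \text{ if }\varphi=O(\eta)\text{ on the ball}.$$
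The last case covers $|\xi|^2$, $\langle\Delta,\xi\rangle$ and $\langle D,\bar a_k\Delta_k\rangle$. The error from Lemma C.1 is $O(d^{-2\ell})$.

Let $\zeta=(\eta\chi^2+d^{-\ell}\chi)\log^Cd$. Equations (3) and (4) show that every free $\beta_h$ and every unmarked $w_k^h$ moves at speed $O(\zeta)$. They also give the first two estimates of (12) for the locked heads. Finally,
$$\int_{\tau d^2}^{d^{2\ell-\varepsilon}}\zeta\,dt=\tilde O(\eta+d^{-\varepsilon/2})=o(1).$$
So the free $\beta_h$ and the unmarked scores change by $o(1)$. The argument following (12) preserves (S2) and $r=O(1/d)$, and improves the provisional bound on $r_*$. The parameters therefore remain on the plateau, and the conclusions follow as in Step 1 of Appendix C.4. ∎

### D.4 The XOR Chain (Corollary 4.4)

Write $X_0=Y$. Given $\gamma$, we have $X_k=X_{k+1}X_{k+2}\epsilon_k$, where the $\epsilon_k$ are independent signs of mean $\gamma$. Consecutive pairs of symbols are uniform. Flipping every $X_k$ with $3\nmid k$ preserves the recursion and the law. So each such $X_k$ is independent of $(Y,X_3,X_6,\dots)$, and staircases contain only multiples of $3$.

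Next, $Y=X_3\epsilon_0\epsilon_1$, where $\epsilon_0\epsilon_1$ has mean $\gamma^2$ and is independent of $(X_k)_{k\ge2}$. For $S\subset\{6,9,\dots\}$, this gives
$$\operatorname{Cov}(Y,X_3\mid X_S,\mathsf P)=\gamma^2\operatorname{Var}(X_3\mid X_S,\mathsf P)\ge c\gamma^2 .$$
Hence $R\ge1$, and Theorem 4.1(2) gives $3\in S_R$ with probability at least $1-e^{-cH}$. On that event, the conditional mean of $Y$ is $\gamma^2X_3$ and no lag is informative. Theorem 4.3 applies with $\ell=2$. A predictor with the correct conditional mean $z$ has square loss $(1-z^2)/4$, which gives the two stated values. ∎
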